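\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbz}{\mathbb Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\begin{document}

\title[Wigner matrices with stationary Gaussian entries]
{A short proof of spectral convergence for Wigner matrices with stationary
Gaussian entries and symmetric summable covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a real symmetric matrix whose upper triangle is taken from a centered
stationary Gaussian field with a symmetric, absolutely summable covariance.
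Chakrabarty, Hazra and Sarkar proved that its rescaled spectral distribution
converges in probability, and expressed the moments of the limit through
Kreweras complements. We give a short proof of their theorem which quotes only
Wick's formula and the method of moments. Once the terms of Wick's formula are
grouped by the lags at which the covariance is evaluated, Wigner's tree
argument controls both the mean and the variance of every trace. Nothing is
truncated or approximated, and the convergence obtained is almost sure.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The semicircle law of \citet{wig58} describes the empirical spectral
distribution (ESD) of a large symmetric matrix with independent entries. Its
classical proof expands a trace as a sum over closed walks and shows that only
walks on trees matter; see Section 2.1 of \citet{AGZ}. When nearby entries are
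correlated, a limiting spectral distribution (LSD) may still exist, but it need
not be semicircular. \citet{CHS} established its existence, with a formula for
its moments, when the entries come from a stationary Gaussian field with a
symmetric and absolutely summable covariance. This article gives a short proof
of that theorem.

Three methods have been used for such models. The resolvent method was applied
to correlated Gaussian entries by \citet{KP}. \citet[Proposition 20]{BMP}
adapted their result to the present model; the LSD is then described by a
nonlinear integral equation, from which the moments have still to be extracted.
A second method passes to Fourier space, where the entries become essentially
independent, and relies on the theory of matrices with a variance profile. It
is used by \citet{HLN} for Gram matrices and by \citet{AEK} for local
statistics. The third is the method of moments. \citet{AZ} carried it out for
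finite range dependence, without assuming Gaussianity. \citet{CHS} allow
infinite range by classifying index tuples according to whether their steps can
be matched within a distance $N$, estimating the unmatched tuples through a
series of lemmas on words, and letting $N\to\infty$. For a differently
symmetrized matrix, \citet{CHS2} instead truncate a moving average
representation of the field, compute moments in the finite range case, and
remove the truncation by the Hoffman--Wielandt inequality. Several of these
works go well beyond the theorem considered here.

\subsection*{Motivation}

The difficulty is visible in the first example of \citet{CHS}, where the
covariance at lag $(u,v)$ is $\rho^{|u|+|v|}$. If $0<\rho<1$, each of the
$n^{2m}$ index tuples contributes a positive amount to the expected trace of
the $2m$-th power of the $n\times n$ matrix, while the normalization is only
$n^{m+1}$. It therefore seems necessary to decide which tuples are nearly
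matched and to estimate the rest.

This decision can be avoided. Apply Wick's formula first, and fix the lags at
which the $m$ covariances are evaluated. The indices then satisfy the same
linear equations as for independent entries, except that the right hand sides
are the lags instead of zero. The number of free indices does not depend on the
right hand sides. Hence the classical bound on the number of tuples holds
uniformly in the lags, and the sum over all lags costs only a constant factor.

\subsection*{Outline of our contribution}

Throughout, $(Z_{i,j}:i,j\in\bbz)$ is a real Gaussian field with mean zero and
variance one, whose law is invariant under translations of $\bbz^2$. Write
$[n]:=\{1,\ldots,n\}$ and
\[
 X_{i,j}:=Z_{i\wedge j,\,i\vee j}\,,\qquad A_n:=(X_{i,j})_{i,j\in[n]}\,.
\]
The object of study is the ESD of $A_n/\sqrt n$, namely
\[
 \mu_n:=\frac1n\sum_{j=1}^n\delta_{\lambda_j/\sqrt n}\,,
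\]
where $\lambda_1,\ldots,\lambda_n$ are the eigenvalues of $A_n$.

Our contribution is the regrouping just described, which turns the mean and the
variance of $\Tr A_n^p$ into exact sums governed by one elementary bound. It
removes the need for a matching threshold, a finite range approximation, a
change of basis or a resolvent equation. The other ingredients are known.
Reading Wick's formula as a sum over straight and twisted gluings of polygons
is the usual genus expansion; see Lecture 22 of \citet{NS} for complex matrices
and \citet{Red} for real ones. Lemma \ref{l.tree} is Wigner's tree argument,
and Lemma \ref{l.kreweras} is a standard description of the Kreweras
complement. The parametrization by lags and well separated base points in Lemma
\ref{l.count}(b) comes from Lemmas 4.1 and 4.2 of \citet{CHS}. Summable decay
of correlations is also used directly in a trace expansion by \citet{Rek}, to
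bound the operator norm. All the lemmas are proved below.

Section \ref{sec:main} states the theorem. Section \ref{sec:comb} contains the
counting, and Section \ref{sec:proof} deduces the theorem from it.

\section{The main result}\label{sec:main}

We keep the notation of \citet{CHS} and put
\[
 R(u,v):=E[Z_{0,0}Z_{-u,v}]\,,\qquad u,v\in\bbz\,.
\]

\noindent{\bf Assumption 1:} $R(u,v)=R(v,u)$ for all $u,v\in\bbz$.

\noindent{\bf Assumption 2:} $\bar R:=\sum_{u,v\in\bbz}|R(u,v)|<\infty$.

\medskip
The pairs of a pair partition are written $(u,v)$ with $u<v$. For any pair
partition $\pi$ of $[2m]$, the following sum factorizes over the pairs:
\begin{equation}\label{eq.factor}
 \sum_{k\in\bbz^{2m}}\prod_{(u,v)\in\pi}|R(k_u,k_v)|=\bar R^m\,.
\end{equation}

Let $NC_2(2m)$ be the set of non-crossing pair partitions of $[2m]$. The
Kreweras complement of $\sigma\in NC_2(2m)$ is the coarsest partition of
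$\{\overline1,\ldots,\overline{2m}\}$ whose union with $\sigma$ is non-crossing
for the order $1<\overline1<\cdots<2m<\overline{2m}$. It has $m+1$ blocks.
Dropping the bars, we regard them as subsets $V_1,\ldots,V_{m+1}$ of $[2m]$,
and set
\[
 S(\sigma):=\Bigl\{k\in\bbz^{2m}:\sum_{u\in V_s}k_u=0\text{ for all }
 s\in[m+1]\Bigr\}\,.
\]
For $m\ge1$, let $\beta_{2m-1}:=0$ and
\[
 \beta_{2m}:=\sum_{\sigma\in NC_2(2m)}\ \sum_{k\in S(\sigma)}\
 \prod_{(u,v)\in\sigma}R(k_u,k_v)\,.
\]
By \eqref{eq.factor} the series converges absolutely, and since
$\#NC_2(2m)\le4^m$,
\begin{equation}\label{eq.growth}
 |\beta_{2m}|\le(4\bar R)^m\,.
\end{equation}

\begin{theorem}\label{t.main}
Suppose that the stationary Gaussian field $(Z_{i,j})$ satisfies Assumptions 1
and 2. Then there is exactly one probability measure $\mu$ on $\bbr$ whose
$p$-th moment is $\beta_p$ for every $p\ge1$, and almost surely $\mu_n$
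converges weakly to $\mu$.
\end{theorem}

\begin{remark}
The L\'evy distance metrizes weak convergence, so the distance between $\mu_n$
and $\mu$ tends to zero almost surely, and hence in probability. Thus Theorem
\ref{t.main} contains all of Theorem 2.1 of \citet{CHS}. Almost sure
convergence for models of this kind is not new; see Theorem 3 of \citet{BMP}.
\end{remark}

Two classical results will be quoted.

\smallskip
\noindent{\bf Wick's formula} \citep[Lecture 22]{NS}. If $\xi_1,\ldots,\xi_p$
are centered and jointly Gaussian, then
$E[\xi_1\cdots\xi_p]=\sum_\pi\prod_{(u,v)\in\pi}E[\xi_u\xi_v]$, where $\pi$
runs over the pair partitions of $[p]$. For odd $p$ the sum is empty.

\smallskip
\noindent{\bf The method of moments} \citep[Section 3.3.5]{Dur}. Let $\nu_n$ be
probability measures on $\bbr$ with $\int x^p\,d\nu_n\to b_p$ for every
$p\ge1$, where $|b_p|\le C^p$ for some constant $C$. Then exactly one
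probability measure has the moments $(b_p)$, and $\nu_n$ converges weakly to
it.

\smallskip
The plan of the proof is to show that the moments
\[
 M_{n,p}:=\int x^p\,\mu_n(dx)=n^{-1-p/2}\Tr A_n^p
\]
satisfy, for each fixed $p\ge1$,
\begin{equation}\label{eq.goal}
 \lim_{n\to\infty}E[M_{n,p}]=\beta_p\qquad\text{and}\qquad
 \Var(M_{n,p})=O(n^{-2})\,.
\end{equation}
The mean is a sum over the ways of gluing the edges of one cycle in pairs, and
the variance is a similar sum for two cycles. A gluing contributes at most a
constant times $n$ to the number of its vertices. For one cycle only trees
survive the normalization, and they give $\beta_p$. Two cycles glued to each
other never form a tree, which bounds the variance.

\section{Some combinatorics}\label{sec:comb}

Let $C_p$ be the directed cycle $1\to2\to\cdots\to p\to1$, a loop if $p=1$. In
this section $\Gamma$ is either $C_{2m}$ or the disjoint union $C_m\sqcup C_m$,
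with the second copy labeled $m+1,\ldots,2m$. We write $u'$ for the predecessor
of a vertex $u$, and give the edge $u'\to u$ the label $u$. So vertices and
edges are both labeled by $[2m]$.

A \emph{gluing} $g$ of $\Gamma$ is a pair partition of the edges in which each
pair is marked either \emph{straight} or \emph{twisted}. For each pair
$(u,v)\in g$ we merge the edges $u$ and $v$, identifying their endpoints as
follows:
\begin{equation}\label{eq.ident}
\begin{aligned}
 u&\sim v'\quad\text{and}\quad v\sim u'&&\text{if the pair is straight,}\\
 u&\sim v\quad\text{and}\quad v'\sim u'&&\text{if the pair is twisted.}
\end{aligned}
\end{equation}
The result is an undirected graph $\Gamma/g$ with $m$ edges, loops and multiple
edges being allowed. Its vertices are the classes of the equivalence relation
generated by \eqref{eq.ident}, and $|g|$ denotes their number. We regard each
$\sigma\in NC_2(2m)$ as a gluing of $C_{2m}$ with all pairs straight.

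\begin{lemma}\label{l.tree}
If $\Gamma/g$ is connected, then $|g|\le m$ unless $\Gamma=C_{2m}$ and
$g\in NC_2(2m)$.
\end{lemma}

\begin{proof}
Suppose that $|g|>m$. Being connected with $m$ edges, $\Gamma/g$ is then a
tree. Fix $(u,v)\in g$. Deleting the corresponding edge splits the tree into
two components. The cycles of $\Gamma$ project to closed walks on the tree,
which change component at the steps $u$ and $v$ and at no others. A closed walk
must return to the component where it began. Hence $u$ and $v$ lie on the same
cycle and cross the deleted edge in opposite directions, so the pair is
straight. As no pair joins different cycles and $\Gamma/g$ is connected,
$\Gamma=C_{2m}$. Finally, the steps strictly between $u$ and $v$ lie in one
component, and the steps before $u$ or after $v$ lie in the other. Therefore no
pair crosses $(u,v)$.
\end{proof}

For $\sigma\in NC_2(2m)$, let $\sigma(u)$ be the partner of $u$, and define a
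permutation $\tau$ of $[2m]$ by $\tau(u):=\sigma(u)'$. The identifications
\eqref{eq.ident} read $u\sim\tau(u)$, so the vertices of $C_{2m}/\sigma$ are
the orbits of $\tau$.

\begin{lemma}\label{l.kreweras}
For $\sigma\in NC_2(2m)$, the orbits of $\tau$ are the blocks
$V_1,\ldots,V_{m+1}$ of the Kreweras complement. In particular,
$|\sigma|=m+1$ and $C_{2m}/\sigma$ is a tree.
\end{lemma}

\begin{proof}
Place $1,\overline1,\ldots,2m,\overline{2m}$ clockwise on a circle and draw the
pairs of $\sigma$ as chords. These $m$ disjoint chords cut the disc into $m+1$
regions. Barred points can be joined without crossing a chord exactly when they
lie in the same region, so the regions give the blocks. Going counterclockwise
along the boundary of a region from $\overline u$, one reaches $u$, follows the
chord to $\sigma(u)$, and arrives at $\overline{\tau(u)}$. Thus each block is
one orbit. The connected graph $C_{2m}/\sigma$ then has $m+1$ vertices and $m$
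edges, and is a tree.
\end{proof}

Next we place integers on the vertices of $\Gamma$. Given a gluing $g$, the
\emph{lag vector} $k\in\bbz^{2m}$ of a tuple $i\in\bbz^{2m}$ records the
differences across the identifications \eqref{eq.ident}: for $(u,v)\in g$,
\begin{equation}\label{eq.lags}
 (k_u,k_v):=\begin{cases}
 (i_u-i_{v'},\ i_v-i_{u'})&\text{if the pair is straight,}\\
 (i_u-i_v,\ i_{v'}-i_{u'})&\text{if the pair is twisted.}
 \end{cases}
\end{equation}
Say that $i$ \emph{fits} $g$ if the twisted pairs of $g$ are exactly those with
\[
 (i_u-i_{u'})(i_v-i_{v'})>0\,.
\]
Given a tuple and a pair partition, there is exactly one marking of the pairs
which the tuple fits. Let $N_n(g,k)$ be the number of $i\in[n]^{2m}$ which fit
$g$ and have lag vector $k$.

\begin{lemma}\label{l.count}
Let $k\in\bbz^{2m}$.

\noindent(a) For every gluing $g$ and every $n$, $N_n(g,k)\le n^{|g|}$.

\noindent(b) For $\sigma\in NC_2(2m)$,
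$\lim_{n\to\infty}n^{-(m+1)}N_n(\sigma,k)=\one(k\in S(\sigma))$.
\end{lemma}

\begin{proof}
(a) The lags prescribe the difference of $i$ across every identification. So
$i$ is determined by its values at one representative of each of the $|g|$
classes.

(b) For $g=\sigma$, the equations \eqref{eq.lags} are
\[
 i_u-i_{\tau(u)}=k_u\,,\qquad u\in[2m]\,.
\]
Summing them over the orbits $V_s$ shows that there is no solution unless
$k\in S(\sigma)$. Let $k\in S(\sigma)$ and $L:=\sum_u|k_u|$. Assign arbitrary
values $x_1,\ldots,x_{m+1}\in[n]$ to fixed representatives of
$V_1,\ldots,V_{m+1}$. Going around each orbit extends them to a unique solution
$i\in\bbz^{2m}$, and $|i_u-x_s|\le L$ for $u\in V_s$.

For all but $O(n^m)$ of these $n^{m+1}$ assignments, the $x_s$ lie in $(L,n-L]$
and are more than $2L$ apart. In that case $i\in[n]^{2m}$, and $i$ also fits
$\sigma$. Indeed, if $(u,v)\in\sigma$, then $u',v\in V_s$ and $u,v'\in V_t$ for
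some $s,t$, and $s\ne t$ because a tree has no loops. So $i_u-i_{u'}$ has the
sign of $x_t-x_s$, while $i_v-i_{v'}$ has the opposite sign. Together with (a),
this gives $N_n(\sigma,k)=n^{m+1}+O(n^m)$ for fixed $k\in S(\sigma)$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

The definitions of lags and of fitting were chosen to match the following
formula.

\begin{lemma}\label{l.cov}
Under Assumption 1, for all $a,b,c,d\ge1$,
\[
 E[X_{a,b}X_{c,d}]=\begin{cases}
 R(b-c,\,d-a)&\text{if }(b-a)(d-c)\le0\,,\\
 R(b-d,\,c-a)&\text{if }(b-a)(d-c)>0\,.
 \end{cases}
\]
\end{lemma}

\begin{proof}
If $b\le a$ and $c\le d$, the left side is $E[Z_{b,a}Z_{c,d}]=R(b-c,d-a)$ by
stationarity. If $a\le b$ and $d\le c$, it is $E[Z_{d,c}Z_{a,b}]=R(d-a,b-c)$,
which is the same by Assumption 1. This proves the first line. The second
follows from the first on replacing $X_{c,d}$ by the equal entry $X_{d,c}$.
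\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
Let $\Gamma$ be as in Section \ref{sec:comb}. If $i$ fits $g$ and has lag
vector $k$, Lemma \ref{l.cov} says that
\[
 E[X_{i_{u'},i_u}X_{i_{v'},i_v}]=R(k_u,k_v)\qquad\text{for all }(u,v)\in g\,.
\]
Apply Wick's formula to each tuple $i$, give each pair partition the marking
which $i$ fits, and group the tuples by their lag vectors. This yields the
identity
\begin{equation}\label{eq.expand}
 \sum_{i\in[n]^{2m}}E\Bigl[\prod_{u=1}^{2m}X_{i_{u'},i_u}\Bigr]=\sum_gT_n(g)\,,
\end{equation}
where $g$ runs over the $2^m(2m-1)!!$ gluings of $\Gamma$ and
\[
 T_n(g):=\sum_{k\in\bbz^{2m}}N_n(g,k)\prod_{(u,v)\in g}R(k_u,k_v)\,.
\]
By Lemma \ref{l.count}(a) and \eqref{eq.factor},
\begin{equation}\label{eq.bound}
 |T_n(g)|\le\bar R^m\,n^{|g|}\,.
\end{equation}

\smallskip
\noindent\emph{The mean.} For odd $p$, Wick's formula gives $E[M_{n,p}]=0$. For
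$p=2m$ take $\Gamma=C_{2m}$, so that the left side of \eqref{eq.expand} is
$E[\Tr A_n^{2m}]$ and every $\Gamma/g$ is connected. By Lemma \ref{l.tree} and
\eqref{eq.bound}, the gluings outside $NC_2(2m)$ contribute $O(n^m)$. For
$\sigma\in NC_2(2m)$, Lemmas \ref{l.kreweras} and \ref{l.count} show that
$n^{-(m+1)}N_n(\sigma,k)$ lies in $[0,1]$ and tends to $\one(k\in S(\sigma))$.
Dominated convergence, justified by \eqref{eq.factor}, gives
\[
 \lim_{n\to\infty}n^{-(m+1)}T_n(\sigma)
 =\sum_{k\in S(\sigma)}\prod_{(u,v)\in\sigma}R(k_u,k_v)\,.
\]
Summing over $\sigma$, we obtain $E[M_{n,2m}]\to\beta_{2m}$.

\smallskip
\noindent\emph{The variance.} For any $p\ge1$ take $m=p$ and
$\Gamma=C_p\sqcup C_p$, so that the left side of \eqref{eq.expand} is
$E[(\Tr A_n^p)^2]$. By Wick's formula, the pair partitions in which no pair
joins the two cycles contribute exactly $(E[\Tr A_n^p])^2$. Hence
$\Var(\Tr A_n^p)$ is the sum of $T_n(g)$ over the gluings with $\Gamma/g$
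connected. All of these have $|g|\le p$ by Lemma \ref{l.tree}, and
\eqref{eq.bound} gives
\[
 \Var(M_{n,p})=n^{-p-2}\Var(\Tr A_n^p)\le(2p-1)!!\,(2\bar R)^p\,n^{-2}\,.
\]

\smallskip
\noindent\emph{Conclusion.} We have proved \eqref{eq.goal}. By Chebyshev's
inequality and the Borel--Cantelli lemma, there is an event of probability one
on which $M_{n,p}\to\beta_p$ for every $p\ge1$. In view of \eqref{eq.growth},
the method of moments applies at each point of this event. It shows that
exactly one probability measure $\mu$ has the moments $(\beta_p)$, and that
$\mu_n$ converges weakly to $\mu$ on the event.
\end{proof}

\end{document}
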